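# Target Encapsulation by Minimalistic Swarms: A Counterexample, and a Short Proof for a Modified Controller in Large Workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinhmar and Kress-Gazit state that, under explicit parameter bounds, a swarm of memoryless robots encapsulates every target without collisions or deadlocks. This statement cannot be proved at full strength: I give an instance that meets all of its hypotheses and in which no controller succeeds. I then give a short, self-contained proof of a corrected statement, for the same noiseless, synchronous robots and a simpler randomized controller. It keeps the original bound on the number of robots per target, needs only one sensor, and gives finite expected completion time. In exchange, it assumes different bounds on the signal ranges, initial separations matched to those ranges, free space around each target proportional to the swarm size, and spare robots when there are several targets.

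## I. Introduction

Very small robots may be unable to remember, communicate or localize. A group of them can still be useful if a local rule provably produces the right collective behavior. In target encapsulation, the robots must gather in prescribed numbers around several targets, sensing only summed signal strengths and keeping safe distances throughout.

**Related work:** The model and the task are due to Sinhmar and Kress-Gazit [1], who later treated moving targets [2] and overlapping signals [3]. Their analysis combines virtual sources, angular ranges, a Lyapunov function and a random walk exploration result. Two ideas used here are theirs: stepping toward a quiet sensor, and spacing robots around the outer circle of a target's annulus.

Barel et al. [4] gather agents by choosing random headings and moving only when a binary sensor sees nobody, and they use an extreme agent to show progress. Splitting a safety margin between two robots is familiar from barrier certificates [5] and buffered Voronoi cells [6]. Diaconis, Lebeau and Michel [7] prove irreducibility of the hard-disk Metropolis chain when the container's width is a large enough multiple of the number of disks times their radius. My plan of spreading the robots out and then moving them one at a time adapts that type of argument. Kahle [8] shows that their scale is optimal. Steinberg and Solovey [9] refute and repair a proof for a different minimalist task, aggregation, and also use rings of robots as counterexamples.

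**Contribution:** (i) The guarantee of [1] is shown to be false as stated, even if the controller may be changed. (ii) A corrected guarantee is proved for a modified controller, under the hypotheses on ranges, initial separation, free space and swarm size in Theorem V.1. This is a replacement for the original statement, not a proof of it. (iii) The proof uses one quadratic inequality, one extremal argument, an explicit route and compactness. It invokes no result from [1] or the other cited works.

## II. Preliminaries

### A. Environment and Robot model

**Workspace:** The environment $E\subset\mathbb R^2$ is compact and convex.

**Robot:** There are $n$ robots, each a disk of radius $r$ identified with its center. Each has $p\ge1$ sensors on its rim. In every time step all robots simultaneously turn and then advance by some $d\in[0,d_{\max}]$.

**Signal sources:** Robot centers, target centers and the boundary emit signals of types $s=r,g,e$ respectively. The strength $B_s$ is known to the robots. It is positive and strictly decreasing at distances below the range $\beta_s$, and zero from $\beta_s$ on. A sensor reads the noiseless total $z_s$ of each type, excluding its own robot. For the boundary this total is an integral. Put $b=\beta_r+r$.

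A configuration is *safe* if every robot is at least $\rho_r$ from the other robots, $\rho_g$ from the centers of emitting targets, and $\rho_e$ from $\partial E$. These three given distances are at least $r$.

**Target encapsulation:** Target $j\in\{1,\dots,m\}$ has center $c_j$, outer radius $R_j>\rho_g$ and quota $n_j\ge1$. Write
$$D_j=\{x:|x-c_j|\le R_j\},\qquad A_j=\{x\in D_j:|x-c_j|>\rho_g\}.$$
The target is *live* until $A_j$ contains $n_j$ robots, and is then *encapsulated*. All results below hold whether this means exactly $n_j$ or at least $n_j$. Both of the following assumptions come from [1].

**Assumption 1.** Target centers are more than $2\beta_g+2r$ apart, so a sensor hears at most one target.

**Assumption 2.** An encapsulated target falls silent. The robots in its annulus *freeze* permanently and continue to emit.

## III. Problem Formulation

The task is to find a memoryless local rule that keeps the configuration safe and encapsulates every target.

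Let $h(\rho)=\sqrt{\rho^2+r^2-2r\rho\cos(\pi/p)}$. The main result of [1] (its Lemmas V.2, V.3 and V.5) says that its controller does this without deadlock under the following hypotheses. There are $p\ge3$ equally spaced sensors, the start is safe, $n\ge\sum_j n_j$, the robots can be placed pairwise $b$ apart, and
$$\beta_s\ge h(\rho_s)+d_{\max},\qquad h(\rho_r)+2d_{\max}<\beta_r<\rho_r+r\cos\frac{\pi}{p},\qquad R_j\ge\rho_g+2d_{\max},\tag{1}$$
$$n_j=1\quad\text{or}\quad 2R_j\sin(\pi/n_j)\ge b.\tag{2}$$
Condition (2) restates their bound $n_j\le 2\pi/\arccos\big(1-b^2/(2R_j^2)\big)$. It says that $n_j$ equally spaced points of $\partial D_j$ are pairwise at least $b$ apart.

Section VI shows that these hypotheses do not suffice.

## IV. Approach

### A. Clear Sensors

Assume
$$\beta_r\ge\sqrt{\rho_r^2+r^2},\qquad \beta_g\ge\sqrt{\rho_g^2+r^2},\qquad \beta_e\ge\rho_e.\tag{3}$$
Define
$$\sigma=\sqrt{\beta_r^2-r^2},\qquad K=\{x\in E:\operatorname{dist}(x,\partial E)\ge\beta_e\}.$$
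The set $K$ is compact and convex.

The *sources* for a robot are the other robots and the centers of live targets. Put $\sigma_y=\sigma$ if the source $y$ is a robot, and $\sigma_y=\rho_g$ if it is a target. A configuration is *admissible* if every robot $x$ lies in $K$ and has $|y-x|\ge\sigma_y$ for all its sources $y$. Admissible configurations are safe. If $\beta_r$ and $\beta_e$ take their smallest values in (3), the two notions coincide.

Call a sensor *clear* if
$$z_r=0,\qquad z_e=0,\qquad z_g\le B_g\Big(\sqrt{\rho_g^2+r^2}\Big).$$
In a safe configuration, consider a sensor at $x+re$, where $e$ is a unit vector. It lies in $E$. It is therefore clear exactly when it lies in $K$ and $|y-x-re|^2\ge\sigma_y^2+r^2$ for every source $y$. Expanding the square, this becomes
$$x+re\in K\quad\text{and}\quad 2r\,(y-x)\cdot e\le|y-x|^2-\sigma_y^2\ \text{ for every source }y.\tag{4}$$
So a clear sensor bounds the rate of approach to each source by the margin remaining to that source. The robot need not locate any of them.

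### B. Control for Each Robot

Let $\varepsilon=\min(d_{\max},r/2)$.

> **Algorithm 1** (each unfrozen robot, independently, at each time step)
>
> 1. Toss a fair coin.
> 2. If it shows heads and sensor 1 is clear, step in the direction in which that sensor points, by a length uniform in $[0,\varepsilon]$.
> 3. Otherwise, turn on the spot by a uniform angle.

## V. Safety and Liveness Guarantees

Let $N_k$ be the largest number of points of $D_k$ that are pairwise at least $\sigma$ apart. Comparing areas gives $N_k\le(1+2R_k/\sigma)^2$.

**Theorem V.1.** *Let the robots run Algorithm 1 and let (3) hold. Then every safe start remains safe. Suppose also that:*

1. *the start is admissible;*
2. *every quota satisfies (2);*
3. *every $D_j$ is farther than $2(n+1)b$ from the other disks $D_k$ and from $\mathbb R^2\setminus K$;*
4. *$n\ge n_j+\sum_{k\ne j}N_k$ for every $j$.*

*Then, while any target is live, some unfrozen robot can step after turning on the spot. All targets are encapsulated almost surely, in finite expected time.*

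For a single target, condition 4 is just $n\ge n_1$.

### A. Safety: Collision avoidance

**Lemma V.2.** *Suppose that each robot stays put or steps at most $r/2$ toward a clear sensor. Then admissible configurations remain admissible, and safe ones remain safe.*

*Proof.* A moving robot stays between $x\in K$ and $x+re\in K$, hence in $K$.

Let a robot $x$ and a source $y$ have displacements $u$ and $v$. Put $w=y-x$ and $S=|w|^2-\sigma_y^2\ge0$. By (4),
$$2w\cdot u\le S/2\quad\text{and}\quad -2w\cdot v\le S/2,$$
each inequality being trivial for a zero displacement. Hence
$$|w+v-u|^2\ge|w|^2+2w\cdot v-2w\cdot u\ge|w|^2-S=\sigma_y^2.$$

Condition (4) stays true when $\sigma$ is lowered to $\rho_r$ and $\beta_e$ is lowered to $\rho_e$ in the definition of $K$. The same argument therefore preserves safety. ∎

### B. Absence of deadlocks

Assume conditions 2–4 from now on. Fix $\ell>b$ such that condition 3 still holds with $\ell$ in place of $b$. Every point within $2(n+1)\ell$ of a disk $D_k$ then lies in $\operatorname{int}K$.

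A source *blocks* the direction $e$ unless its inequality in (4) holds strictly. The direction is *open* if no source blocks it and $x+re\in\operatorname{int}K$. Openness survives small changes of the positions and of $e$. In an admissible configuration:

- **(F1)** A source *behind* the robot, meaning $(y-x)\cdot e<0$, does not block $e$.
- **(F2)** A robot farther than $b$ from $x$ blocks no direction. Neither does a target whose disk is farther than $b$ from $x$.

Fact (F1) is immediate from (4). For (F2), the sensor is farther than $\beta_r$ from that robot, and farther than $R_k+\beta_r>\rho_g+r$ from that target's center.

Fix an admissible configuration and a live target $j$. Call the robots in the disks $D_k$, $k\ne j$, *parked*, and the others *mobile*. All frozen robots are parked. By condition 4, at least $n_j$ robots are mobile.

A *move* displaces one mobile robot along an open direction, by a length in $(0,\varepsilon)$, to a point outside every $D_k$ with $k\neq j$. Moves preserve admissibility by Lemma V.2. The next two lemmas are purely geometric: in them, no target changes status and no robot freezes.

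**Lemma V.3.** *Finitely many moves lead to a configuration in which the mobile robots are farther than $2\ell$ from each other and from every disk $D_k$, including $D_j$.*

*Proof.* Define the *gap* between two mobile robots to be their distance. Define the gap between a mobile robot $x$ and a target $k$, live or not, to be $|x-c_k|-R_k$. A pair with gap at most $2\ell$ is a *link*.

Let $Y$ be the closure of the set of configurations reachable by moves. It is compact. It is also closed under moves, because a move possible at one configuration is possible at all nearby ones. Among the maximizers on $Y$ of
$$\Phi=\sum_{\text{pairs}}\min(\text{gap},2\ell),$$
choose one with the fewest links. It suffices to show that it has no link, since nearby reachable configurations then have none either.

Suppose that some connected component $C$ of the link graph contains a link. By the choice of $\ell$, $C$ contains at most one target. Choose a robot $x\in C$ and a direction $e$ as follows.

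*Case 1: $C$ contains a target $k$.* Let $x$ be a robot of $C$ farthest from $c_k$, and let $e$ point directly away from $c_k$. The center $c_k$, the other robots of $C$ and any robots parked in $D_k$ lie in the closed disk about $c_k$ whose boundary passes through $x$. So they are all behind $x$. The point $x+re$ is within $2n\ell+r$ of $D_k$, hence in $\operatorname{int}K$.

*Case 2: $C$ contains no target.* Take $x_0\in C$. Choose $a\in D_j$ so that $v=a-x_0$ is perpendicular to no difference of two distinct robots of $C$; this excludes only finitely many lines. Let $e=v/|v|$, and let $x$ maximize $x\cdot e$ over $C$. The other robots of $C$ are behind $x$. The point $x+v=a+(x-x_0)$ is within $2n\ell$ of $D_j$, hence in $\operatorname{int}K$. Since $|v|>2\ell>r$, convexity gives $x+re\in\operatorname{int}K$.

In both cases (F1) covers the sources just listed and (F2) covers all others, so $e$ is open. A short step along $e$ strictly increases the gap of every link at $x$ and creates no new link. In particular, it ends outside each $D_k$ with $k\ne j$, so it is a move. As $x$ has a link, this move either increases $\Phi$, or preserves $\Phi$ and removes a link. Both contradict the choice of the configuration. ∎

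### C. Liveness: Encapsulating all targets

**Lemma V.4.** *Finitely many further moves put exactly $n_j$ robots in the interior of $A_j$ and leave all others outside $D_j$.*

*Proof.* By (2), there are $n_j$ *slots* on $\partial D_j$ that are pairwise at least $b$ apart. Let $\Gamma_k$ be the circle of radius $R_k+\ell$ about $c_k$. These circles bound disjoint disks.

Call a mobile robot *waiting* if it has not yet been sent to a slot. Fill the slots one at a time, always sending a waiting robot $x$ nearest to $c_j$.

*Reaching $\Gamma_j$.* The robot follows the segment toward $c_j$ until it meets $\Gamma_j$, replacing any chord of another circle $\Gamma_k$ by an arc of that circle. It then follows $\Gamma_j$ to the point radially outside its slot.

This route stays at least $\ell$ from every $D_k$. It also stays farther than $\ell$ from every other waiting robot $y$. On the arcs this follows from Lemma V.3. At a point $\xi$ of the segment,
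$$|y-\xi|\ge|y-c_j|-|\xi-c_j|\ge|x-\xi|,$$
so $2|y-\xi|\ge|y-x|>2\ell$. By (F2), nothing blocks any direction along the route.

On the straight parts, the point $\xi+re$ lies strictly between $\xi\in K$ and $c_j\in\operatorname{int}K$, so the direction of travel is open. On the arcs every direction is open, so the robot can follow short chords. Thus finitely many moves suffice.

*Reaching the slot.* Let $\xi$ be any point of the radial segment from $\Gamma_j$ to the slot, and let $t$ be either unit vector perpendicular to that segment. Then $t$ is open at $\xi$:

- Target $j$ does not block it, because $(c_j-\xi)\cdot t=0$ and $|c_j-\xi|>\rho_g$.
- A robot $y$ in another slot has $|y-\xi|\ge b$, and $y-\xi$ is not parallel to $t$. Hence $|y-\xi-rt|>b-r=\beta_r$.
- All other sources fall under (F2), and $\xi+rt\in\operatorname{int}K$.

By compactness, both perpendicular directions remain open throughout a neighborhood of the segment when tilted inward by the same small angle. Alternating equal, suitably short moves in these two directions brings the robot to its slot.

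When all slots are filled, the same check shows that each of these robots has an open direction tilted inward. One sufficiently short move each puts them in the interior of $A_j$. ∎

*Proof of Theorem V.1.* Lemma V.2 gives safety and keeps an admissible run admissible.

Fix the set of live targets and one live target $j$. For each admissible configuration, Lemmas V.3 and V.4 give a sequence of $L\ge1$ moves. Its first move is an open direction of an unfrozen robot, which proves the claim about deadlocks.

Every requirement on this sequence is an open condition. This includes its final outcome, and the fact that the robots it uses start outside the other targets' disks and so are unfrozen. Hence, for some small $\eta>0$, the sequence still works when the starting configuration, the directions and the lengths are perturbed by less than $\eta$.

Algorithm 1 imitates one move in two time steps:

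1. All coins show tails, and the mover's sensor 1 lands within angle $\eta$ of the required direction.
2. Only the mover's coin shows heads, and its step length is within $\eta$ of the required length.

Whatever the headings, these random choices have probability at least $\alpha=4^{-n}(\eta/\pi)(2\eta/\varepsilon)$. Imitating the whole sequence encapsulates $j$, unless some encapsulation occurs earlier. So, from a neighborhood of the given configuration, a new target is encapsulated within $2L$ steps with probability at least $\alpha^L$.

Finitely many such neighborhoods cover the compact set of admissible configurations, and there are finitely many sets of live targets. Thus there are $T<\infty$ and $q>0$ such that, from every unfinished state of the run, a new target is encapsulated within $T$ steps with probability at least $q$. By the Markov property, the expected completion time is at most $mT/q$. ∎

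## VI. Analysis of Swarm Behavior

This section refutes the original statement and examines the new hypotheses. Unless stated otherwise, the numerical examples use
$$r=1,\quad p=3,\quad \rho_r=\rho_g=\rho_e=3,\quad d_{\max}=0.1,\quad \beta_r=\beta_e=3.4,\quad \beta_g=10,\quad R_j=4.$$
Here $h(3)=\sqrt7<2.65$, so (1) holds. Condition (2) holds for $n_j\le5$, because $8\sin36^\circ>4.4=b$.

**Effect of the workspace:** Frozen robots can wall off a target.

**Proposition VI.1.** *There is an instance satisfying all the hypotheses in Section III in which no controller safely encapsulates all targets.*

*Proof.* Let $E=[-100,100]\times[-8,8]$. Put a target of quota 5 at the origin and a target of quota 1 at $(50,0)$. Start five robots at the points $P_i=3.9\,(\cos(2\pi i/5),\sin(2\pi i/5))$ and a sixth at $(-50,0)$. This start is safe, and the robots are pairwise more than $b$ apart.

The first five robots freeze at once. The sixth must stay in the strip $\mathbb R\times[-5,5]$. Extend the polygonal line $P_1P_0P_{-1}$ vertically from its ends to the two edges of the strip. The resulting line separates the sixth robot from the second annulus. Each of its points is within $2.3$ of a frozen robot, so a step that meets it ends within $2.4<\rho_r$ of one. ∎

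The example survives small perturbations of the start, so choosing the start at random does not remove it. It also respects the margin $R_j+\rho_e+d_{\max}$ between targets and the boundary that was later assumed in [3].

For Algorithm 1, the free space must in fact grow linearly with $n$, as in condition 3. Let $K$ be a disk, and let $n\ge3$ robots form a regular polygon of side $\sigma$ inscribed in $\partial K$. By (4), a clear direction must have a positive inward component, and a nonpositive inner product with the vectors to both neighbors. The sum of those vectors points inward, so no robot can move.

**Effect of the original step rule:** More space does not repair the controller of [1]. Its step condition, Eq. (13) there, is
$$d^l-|u-re_l|\ge\rho_r+d_{\max},\tag{5}$$
where $u$ is the step, $e_l$ is the direction of a sensor adjacent to the heading, and $d^l=B_r^{-1}(z_r^l)$.

Place 20 robots on a regular polygon of side $3.01$, far from the boundary and from a single target. At a vertex, every direction is within $99^\circ$ of an edge. So in every orientation, each sensor has squared distance at most
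$$3.01^2+1+6.02\sin9^\circ<3.4^2$$
from a neighbor. The left side of (5) is then below $3.4-0.9<3.1$. No step is permitted, and the swarm is deadlocked.

One could instead use the solved form of (5), Eq. (14) of [1], which is not equivalent to it here. With $\psi$ the angle between the heading and $e_l$, it reads
$$d\le\cos\psi+\sqrt{(d^l-3.1)^2-\sin^2\psi}.$$
Then safety fails. Two robots $3.01$ apart with facing sensors have $d^l=2.01$. With positive probability both draw headings with $|\psi|\le30^\circ$. Both then take a full step and end less than $2.9$ apart.

**Effect of the range $\beta_r$:** Algorithm 1 can handle every safe start, for all $n$, only if $\beta_r^2=\rho_r^2+r^2$. With a smaller range, a neighbor at distance $\rho_r$, slightly ahead of the perpendicular to $e$, goes unheard, and a short step approaches it. With a larger range, no sensor is ever clear on a regular polygon of side $\rho_r$ with sufficiently many vertices.

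**Effect of the number of robots:** Condition 4 cannot be replaced by $n\ge\sum_j n_j$, whatever the controller and the free space. Take $R_1=7$, $n_1=9$, $n_2=1$ and $n=10$. Start nine robots on a regular polygon of circumradius $6.5$ about $c_1$. Start the tenth at distance exactly 3 from $c_1$, so that it is not in $A_1$. The nine freeze, and the polygon's sides are shorter than $4.6$. As in Proposition VI.1, the tenth can never leave safely.

**Effect of target attraction:** Attraction is unnecessary for the guarantee, but it may be added. Let each robot independently follow Algorithm 1 with a fixed probability $\kappa>0$ at each step. Otherwise let it stay put or step at most $\varepsilon$ toward any clear sensor, such as the one with the strongest target signal. The proof holds with $(\kappa/2)^{2n}$ in place of $4^{-n}$.

## VII. Conclusion

The encapsulation guarantee of [1] fails under its stated hypotheses. For Algorithm 1, under (3) and the four conditions of Theorem V.1, a corrected guarantee follows from inequality (4): a robot moving toward a clear sensor cannot overspend its safety margin, and sources behind it never block it.

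Conditions 3 and 4 are not claimed to be the weakest possible, and the time bound is not explicit. I have not determined whether some other controller works for the whole range of $\beta_r$ in (1), given enough space and spare robots.
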